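# Efficient Exploration with Almost Every Realizable Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning with a linear representation drawn uniformly from the $D$-dimensional subspaces that contain the optimal value function. For worst-case subspaces, learning requires exponentially many episodes. We prove that for every Markov decision process with horizon $H$, almost every subspace permits regret $\tilde O(\mathrm{poly}(D,H)\sqrt L)$ over $L$ episodes. For nonnegative rewards, we also give a polynomial-time algorithm with regret $\tilde O(H^{3/2}\sqrt D\,L^{3/4})$.

## 1. Introduction

An agent that faces an enormous state space has to generalize. The simplest assumption that might allow this is *realizability*: the optimal value function $Q^*$ lies in a known subspace of small dimension.

Osband, Van Roy, Russo and Wen (2019, Section 7.1.2) test exploration under this assumption by an unusual procedure. They first fix an environment, the deep-sea problem. They then draw a random subspace that contains its optimal value function and hand the agent a basis. The agent learns quickly. It was later shown that realizability alone can leave an agent needing exponentially many episodes.

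This raises a question about the procedure. Does its success depend on the deep-sea problem, which is small and deterministic? Or does a random subspace containing $Q^*$ make *every* environment learnable?

We show that it makes every environment learnable. Transitions may be arbitrary and stochastic, and the agent needs neither a gap between action values nor a simulator. The numbers of states and actions enter only through their logarithms. The bound in Section 6 grows as $\sqrt L$, which is optimal in $L$. We also allow the subspace to contain $k$ prescribed directions, which may depend on the environment in any way. The exponent of $L$ then becomes $k/(k+1)$, and for $k\ge2$ the random directions cost only logarithmic factors and a lower-order term.

The reason is that a random feature is nearly orthogonal to everything that a Bellman backup can produce. A candidate value function that relies on such features can therefore be rejected *before anything has been learned about later periods*. This orthogonality must survive the agent's own use of the features. The algorithm of Section 5 preserves it by acting on randomized value functions.

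That algorithm is not computationally efficient. Section 7 gives one that is, for nonnegative rewards. It recovers a near-optimal decision rule for an entire period by regressing the constant $1$ on the features.

## 2. Literature review

Wen and Van Roy (2013) show that realizability suffices in deterministic systems. In stochastic systems it does not. Weisz et al. (2021) prove an exponential lower bound, and Wang et al. (2021) show that $2^{\Omega(\min\{D,H\})}$ samples are needed online even with a constant action gap. Kane et al. (2022) establish computational hardness.

Polynomial guarantees rely on further conditions. These include:

- linear transitions (Jin et al., 2020);
- closure under Bellman backups (Zanette et al., 2020; Mhammedi et al., 2026);
- realizability of the value of every policy (Weisz et al., 2023);
- a gap together with low variance, hypercontractive features or the ability to revisit states (Du et al., 2019; Wang et al., 2021; Li et al., 2021).

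Our model implies none of these conditions. To our knowledge, ours is the first polynomial guarantee that holds for every MDP and a typical realizable subspace.

Finding a *sparse* vector planted in a random subspace is a well-studied problem (Spielman et al., 2012; Hopkins et al., 2016). Our planted vector is arbitrary, and its entries may look just like those of the random directions. Random projections of given features, as used for policy evaluation by Ghavamzadeh et al. (2010), are a different model.

We borrow several tools. Our inner learner adapts the optimistic Q-learning of Jin et al. (2018) and its extension to aggregated states by Dong et al. (2019). Separating frequently from rarely visited states goes back to Kearns and Singh (2002). Testing Bellman residuals against a class of functions follows Bradtke and Barto (1996) and Zanette and Wainwright (2022). The maximum-volume argument is that of Awerbuch and Kleinberg (2008). Union bounds over short descriptions come from adaptive data analysis (Dwork et al., 2015). Adding Gaussian noise so that an independent part of the data remains available comes from selective inference (Tian and Taylor, 2018; Rasines and Young, 2023).

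## 3. Reinforcement learning problem

We consider an MDP $\mathcal M$ with periods $t=0,\dots,H-1$, disjoint finite state sets $\mathcal S_t$, a finite action set $\mathcal A$ and an arbitrary initial distribution. Let $\mathcal Y_t=\mathcal S_t\times\mathcal A$ and $\mathcal Y=\bigcup_t\mathcal Y_t$. A visit to a pair $y\in\mathcal Y_t$ produces a random outcome $(r,s')$, consisting of a reward and a state of period $t+1$. All value functions are zero in period $H$.

We normalize so that $|r|\le1$ and $|Q^*|\le1$. Write $V^*(s)=\max_aQ^*(s,a)$ and $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. If $\pi^\ell$ is the policy of episode $\ell$ and $y^\ell_t$ is the pair visited in period $t$, then telescoping gives
$$\mathrm{Regret}(\mathcal M,\mathrm{alg},L):=\sum_{\ell=1}^L\mathbb E\big[V^*(s_0^\ell)-V^{\pi^\ell}(s_0^\ell)\big]=\mathbb E\sum_{\ell,t}\mathrm{gap}(y_t^\ell).$$
This expectation holds both the MDP and the representation fixed.

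**Assumption 1 (Planted representation).** Let $1\le k\le D$. For each $t$, fix a subspace $W_t\subseteq\mathbb R^{\mathcal Y_t}$ of dimension at most $k$ that contains $Q^*_t$. Then draw $g(y)\sim N(0,I_{D-k})$ independently for each $y\in\mathcal Y$, and set
$$\Phi_t=\{\,y\mapsto w(y)+\theta^\top g(y)\ :\ w\in W_t,\ \theta\in\mathbb R^{D-k}\}.$$
The agent is given $k$, $D$ and an arbitrary basis of each $\Phi_t$. It is not given $W_t$ or $g$.

When $\dim W_t=k$ and $|\mathcal Y_t|\ge D$, the subspace $\Phi_t$ is uniformly distributed among the $D$-dimensional subspaces containing $W_t$. The case $k=1$ is a uniformly random realizable representation. The case $k=D$ is the worst-case problem. Our algorithms do not depend on the basis, so it may be chosen adversarially after $g$ is drawn.

## 4. Planted representations

A planted subspace can reveal much more than the fact that it contains $Q^*$.

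**Example 1 (Deep-sea exploration).** In the deep-sea problem, row $t$ has $2(t+1)$ reachable pairs. Osband et al. (2019) plant the optimal value functions for both possible contents of the chest. Among reachable pairs, both functions vanish except at the pair $y_t^*$ that moves right from the diagonal. If we read their random subspace as in Assumption 1, its restriction to reachable pairs is spanned by the indicator of $y_t^*$ and at most $D-1$ Gaussian vectors.

Suppose $2(t+1)>D$. If this span contained the indicator of another pair, a nontrivial combination of the Gaussian vectors would vanish at $2t\ge D-1$ pairs. That has probability zero. The features therefore identify the action that leads toward the chest in all but the first $D/2$ rows, before any data is collected.

This example relies on sparsity. In general the agent must use data, and it faces three obstacles.

First, regression targets for period $t$ involve the unknown values of period $t+1$, and errors can multiply from one period to the next. We avoid this by asking only whether a candidate is consistent with *some* function in $\Phi_{t+1}$. This weak requirement turns out to force the candidate close to $W_t$.

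Second, random features average out only over many distinct pairs. We therefore cap the number of observations that one pair can contribute. Pairs that reach the cap are few, and we learn their values individually.

Third, once the agent acts on an estimate $w+\theta^\top g$, its data depend on the error $\theta^\top g$ that it needs to remove. We add noise to the estimate, on the scale of that error, so that part of the error stays independent of the data.

Table 1 summarizes the outcome.

| Remaining $D-1$ features | Guarantee | Polynomial time |
|---|---|---|
| adversarial (Wang et al., 2021) | $2^{\Omega(\min\{D,H\})}$ samples needed | – |
| random (Theorem 1) | regret $\tilde O\big((H^2+(HD)^{3/2})\sqrt L\big)$ | no |
| random, nonnegative rewards (Theorem 2) | regret $\tilde O(H^{3/2}\sqrt D\,L^{3/4})$ | yes |

*Table 1: Learning with a subspace spanned by $Q^*$ and $D-1$ other features.*

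## 5. Algorithm

Given $L$ and $\delta\in(0,1)$, set
$$\iota=\log\frac{25|\mathcal Y|DL^3}{\delta},\quad \Lambda=kD\iota^2,\quad \Gamma=2\sqrt\Lambda,\quad N=\lceil10^5k\iota\Lambda^3\rceil,\quad K=\lfloor L^{1/(k+1)}\rfloor .$$
Note that $3\le\iota\le\Lambda/3$ and $D+k\iota\le\Lambda/2$. Ties are broken by fixed orderings throughout.

### 5.1 Q-learning with shared entries

The agent keeps a table of *entries*, each belonging to one period. An entry $x$ has a value $q_x$ and a fixed *slack* $\Delta_x\ge0$. At the start of an episode, each pair $y$ is assigned an entry $x$ and a multiplier $c(y)\in[1,1+1/H]$. Define
$$Q(y)=\begin{cases}1&\text{if $x$ has not been used,}\\ c(y)q_x+\Delta_x&\text{otherwise,}\end{cases}\qquad V(s)=\min\{1,\max_aQ(s,a)\}.$$
The agent acts greedily with respect to $Q$. Suppose a transition $(y,r,s')$ is the $\nu$th use of entry $x$. At the end of the episode, the agent sets
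$$q_x\leftarrow(1-\alpha_\nu)q_x+\alpha_\nu\Big(\frac{r+V(s')}{c(y)}+\Delta_x+b_\nu\Big),\qquad \alpha_\nu=\frac{H+1}{H+\nu},\quad b_\nu=4\sqrt{\frac{H\iota}{\nu}},\tag{5.1}$$
where $V$ is the function from the start of the episode. A *private* entry serves a single pair, with multiplier $1$ and slack $0$.

### 5.2 Screening candidate value functions

Choose a set $B_t\subseteq\mathcal Y_t$ of $\dim\Phi_t$ *anchor* pairs whose feature matrix has the largest absolute determinant. By Cramer's rule, $\|f\|_\infty\le D\max_{y\in B_t}|f(y)|$ for all $f\in\Phi_t$. The *candidates* are
$$\mathcal N_t=\{f\in\Phi_t:\ \|f\|_\infty\le2,\ \ DL\,f(y)\in\mathbb Z\text{ for all }y\in B_t\},\qquad \mathcal N_H=\{0\}.$$
A candidate is specified by its values at the anchors, for which there are at most $(4DL+1)^D\le e^{D\iota}$ possibilities. Rounding the values of $Q^*_t$ at the anchors gives a candidate within $1/L$ of $Q_t^*$ in the maximum norm.

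Suppose period $t$ has a buffer of transitions $(y_i,r_i,s_i')_{i\le T}$. For $f\in\mathcal N_t$ and $f'\in\mathcal N_{t+1}$, define the residual $R\in\mathbb R^{\mathcal Y_t}$ by
$$R(y)=\sum_{i:\,y_i=y}\Big(f(y)-r_i-\max_af'(s_i',a)\Big).$$
Let $\Psi$ be the span of $\Phi_t$ and the noise vectors drawn so far for period $t$ in (5.4) below. We call $f$ a *survivor* if, for some $f'\in\mathcal N_{t+1}$,
$$\|R\|_2\le3\sqrt{\Lambda T}\qquad\text{and}\qquad|\langle u,R\rangle|\le9\sqrt{\Lambda T}\,\|u\|_\infty\quad\text{for all }u\in\Psi.\tag{5.2}$$

Given an accuracy $\eta$, the agent selects survivors $f_1,\dots,f_k$, with repetition allowed, such that
$$\min_{\lambda\in[-1,1]^k}\Big\|f-\sum_{l}\lambda_lf_l\Big\|_\infty\le(k+1)\eta\qquad\text{for every survivor }f.\tag{5.3}$$
If no such selection exists, it takes $f_1=\dots=f_k=0$.

### 5.3 Randomization via Gaussian noise

The selected functions are perturbed before they are used:
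$$\tilde f_l=f_l+(\eta/\Gamma)\,\xi_l,\qquad \xi_l\sim N(0,I_{\mathcal Y_t})\text{ independently}.\tag{5.4}$$
Write $F(y)=(\tilde f_1(y),\dots,\tilde f_k(y))$ and $\rho(y)=\|F(y)\|_\infty$. These define a partition of $\mathcal Y_t$ into *cells*. The pairs with $\rho(y)\le1/L$ form one cell and have multiplier $1$. Every other pair is classified by its magnitude and its direction.

- **Magnitude.** With $\rho_i=(1+1/H)^i/L$, find the $i\ge0$ for which $\rho_i\le\rho(y)<\rho_{i+1}$. Set $c(y)=\rho(y)/\rho_i$.
- **Direction.** Cut each of the $2k$ faces of $[-1,1]^k$ into $K^{k-1}$ boxes of side $2/K$. Find the box containing $F(y)/\rho(y)$.

Each cell receives one entry, with slack $4k\eta+6k/K$.

**Algorithm 1** (`learn_planted`). Run the Q-learning procedure of Section 5.1. Each period $t$ starts with a single cell, with multiplier $1$ and slack $1$, and passes through its own sequence of stages $j=0,1,2,\dots$

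1. Set $n=2^j$, $T=Nn$ and $\eta=n^{-1/2}$. Empty the buffer and replace all entries of period $t$ by unused ones.
2. In each episode, assign private entries to the anchors and to the pairs that appear $n$ times in the buffer. Assign every other pair to the entry of its cell. Add the period-$t$ transition to the buffer if it used the entry of a cell.
3. When the buffer holds $T$ transitions, select $f_1,\dots,f_k$ by (5.2) and (5.3).
4. Perturb them by (5.4), form the new cells, and begin stage $j+1$.

Stage $j\ge1$ begins only if $N2^{j-1}\le L$. Each period therefore has at most $2+\log_2L\le\iota$ stages.

## 6. Regret bound

### 6.1 Main result

Throughout, $C$ denotes an absolute constant.

**Theorem 1 (Regret with a planted representation).** *Fix any MDP and any subspaces $W_t$ as in Section 3. With probability at least $1-\delta$ over the representation,*
$$\mathrm{Regret}(\mathcal M,\mathtt{learn\_planted},L)\le C\Big(kH^2\iota^{3/2}\,L^{k/(k+1)}+k^3(HD)^{3/2}\iota^{9/2}\sqrt L\Big).$$

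For $k=1$, average regret falls below $\epsilon$ within $\tilde O((H^4+H^3D^3)/\epsilon^2)$ episodes. The dependence on $L$ is optimal up to logarithms. Indeed, in a bandit with $D\ge2$ arms, $\Phi_0$ is all of $\mathbb R^D$, so the lower bound $\Omega(\sqrt{DL})$ of Auer et al. (2002) applies for $L\ge D$.

The exponent of $L$ must approach one as $k$ grows. The instances of Wang et al. (2021) satisfy Assumption 1 with $k=D$ and $\log|\mathcal Y|=O(D+\log H)$. They exclude any bound $\mathrm{poly}(D,H,\iota)L^{1-c}$ with an absolute constant $c>0$.

The proof uses two standard facts. In both, $u>0$.

**(A)** *Azuma–Hoeffding inequality.* Let $\varepsilon_i$ be martingale differences, each conditionally confined to an interval of length $4$, and let $a_i$ be constants. Then $|\sum_ia_i\varepsilon_i|\le(8u\sum_ia_i^2)^{1/2}$ with probability at least $1-2e^{-u}$.

**(G)** *Gaussian matrices* (Davidson and Szarek, 2001). Let $G$ be an $a\times b$ matrix of independent standard normal variables. Each of the bounds
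$$\|G\|_{\rm op}\le\sqrt a+\sqrt b+\sqrt{2u},\qquad\min_{\|\theta\|_2=1}\|G\theta\|_2\ge\sqrt a-\sqrt b-\sqrt{2u}$$
fails with probability at most $e^{-u}$. So does the bound $\|z\|_2\le\sqrt a+\sqrt{2u}$ for $z\sim N(0,I_a)$.

We apply (A) to the variables $\varepsilon=r+V^*(s')-Q^*(y)$, padding a sequence with zeros if it ends early.

We may assume that all randomness is drawn in advance. Each pair has an i.i.d. sequence of outcomes, and each period has at most $k\iota$ noise vectors. Let $\xi(y)$ list the values of these noise vectors at $y$. By (G), with probability at least $1-|\mathcal Y|e^{-\iota}$,
$$\|(g(y),\xi(y))\|_2\le\sqrt{D+k\iota}+\sqrt{2\iota}\le\Gamma\qquad\text{for all }y.\tag{6.1}$$

### 6.2 The optimal value function survives

**Lemma 1 (Survival).** *With probability at least $1-4|\mathcal Y|L^2e^{-\iota}$, every completed stage of every period $t$ has a survivor within $1/L$ of $Q^*_t$ in the maximum norm.*

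*Proof.* Take candidates $f$ and $f'$ within $1/L$ of $Q^*_t$ and $Q^*_{t+1}$. Let $m(y)$ be the number of buffered transitions from $y$. Then $R(y)$ differs from $-\sum_{i:y_i=y}\varepsilon_i$ by at most $2m(y)/L$.

Apply (A) with $u=\iota$ to the first $m$ visits to $y$ in a stage, for every pair, stage and $m\le L$. Outside an event of probability $2|\mathcal Y|L^2e^{-\iota}$,
$$|R(y)|\le(\sqrt{8\iota}+2)\sqrt{m(y)}\le3\sqrt{\Lambda m(y)}.$$
Summing squares gives the first condition in (5.2).

The space $\Psi$ is fixed when the stage begins and has dimension at most $\Lambda/2$. Its maximum-norm unit ball thus has a $\frac12$-net with at most $5^{\Lambda/2}\le e^\Lambda$ elements. By (A) with $u=2\Lambda$, except with probability $2e^{-\Lambda}$, every element $\psi$ of the net satisfies $|\sum_i\psi(y_i)\varepsilon_i|\le4\sqrt{\Lambda T}$. The supremum over the ball is at most twice the maximum over the net. Rounding adds at most $2T/L\le2$, so the second condition in (5.2) holds. A union bound over at most $HL$ completed stages finishes the proof. ∎

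### 6.3 Survivors lie near the planted subspace

We first consider data that are independent of the features. The following lemma is proved in the appendix.

**Lemma 2 (Gaussian geometry).** *Let $m$ be a fixed function from a finite set to $\{0,\dots,n\}$, with $\sum_ym(y)=T$ and $n\le e^\Lambda$. Fix at most $e^\Lambda$ subspaces of functions on this set, each of dimension at most $\Lambda$. Let the vectors $z(y)\sim N(0,I_p)$ be independent, with $p\le\Lambda$. With probability at least $1-2e^{-4\Lambda}$,*
$$\sum_ym(y)(\vartheta^\top z(y))^2\ge\Big(\frac T2-18\Lambda n\Big)\|\vartheta\|_2^2,\qquad\Big\|\sum_yh(y)z(y)\Big\|_2\le6\sqrt\Lambda\,\|h\|_2\tag{6.2}$$
*for all $\vartheta\in\mathbb R^p$ and all $h$ in any of the subspaces.*

The buffers of Algorithm 1 do depend on the features. The next lemma handles this dependence and is the main step of the analysis.

**Lemma 3 (Screening).** *Outside an event of probability $2HLe^{-\iota}$, condition (6.1) implies the following. In every completed stage, every survivor has the form $f=w+\theta^\top g$ with $w\in W_t$ and $\|\theta\|_2\le\eta/\Gamma$. In particular, $\|f-w\|_\infty\le\eta$.*

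*Proof.* Fix a period $t$ and a stage $j$, with parameters $n$, $T$ and $\eta$. Let $p=D-k$, which we may assume is positive, and let $d=\dim W_t+p$. If $|\mathcal Y_t|\le d$, then almost surely every pair is an anchor and no stage is completed. Otherwise, almost surely $\dim\Phi_t=d$ and the decomposition $f=w+\theta^\top g$ is unique.

**Step 1: fixing the discrete choices.** A *script* lists

- a set $B\subseteq\mathcal Y_t$ of $d$ anchors;
- the anchor values of the $J=kj$ functions selected in earlier stages of period $t$;
- if $t\ge1$, the anchor values of the functions selected in all stages of period $t-1$, with arbitrary values for stages that are not completed.

There are at most $|\mathcal Y|^D(e^{D\iota})^{2k\iota}\le e^{3\Lambda}$ scripts. In a *scripted run*, the agent reads these choices from the script instead of computing them. The run ends when stage $j$ of period $t$ is completed, or after $L$ episodes. Up to that time, the actual run coincides with one of the scripted runs.

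Fix a script and condition on $(g(y))_{y\in B}$. Discard the script unless the map $(w,\theta)\mapsto(w+\theta^\top g)|_B$ is invertible. If it is, the script determines the coefficients $(w_l,\theta_l)$, $l\le J$, of the earlier selections in period $t$. Let $\tau_l$ be the noise scale applied to the $l$th selection in (5.4). Discard the script also if $\|\theta_l\|_2>\tau_l$ for some $l$. Call the remaining scripts *admissible*.

**Step 2: separating what the agent sees.** Fix an admissible script. Let $\Theta$ be the $p\times J$ matrix with columns $\theta_l/\tau_l$, and let $\Sigma=I+\Theta\Theta^\top$. Admissibility gives $\|\Sigma\|_{\rm op}\le1+J\le k\iota$. With $\xi(y)$ now restricted to its first $J$ coordinates, define
$$o(y)=\Theta^\top g(y)+\xi(y),\qquad z(y)=\Sigma^{-1/2}\big(g(y)-\Theta\xi(y)\big).$$
For $y\notin B$, these vectors are jointly Gaussian and uncorrelated, and $z(y)$ has identity covariance. Hence the vectors $z(y)$, $y\notin B$, are independent standard normal vectors, and they are independent of $o$.

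The map $(g(y),\xi(y))\mapsto z(y)$ has orthonormal rows, so (6.1) gives $\|z(y)\|_2\le\Gamma$ for every $y$. Also,
$$g(y)=\Sigma^{-1/2}z(y)+\Sigma^{-1}\Theta\,o(y).\tag{6.3}$$

The algorithm uses $\Phi_t$ to choose anchors, to make selections in periods $t$ and $t-1$, and to form the perturbed functions of period $t$. The script replaces all but the last of these uses, and the perturbed functions are $\tilde f_l=w_l+\tau_lo_l$.

Now condition further on $o$, on the outcome sequences, and on the features and noise of all other periods. This determines the scripted run and the set $\mathcal N_{t+1}$. It leaves the law of $(z(y))_{y\notin B}$ unchanged.

Suppose the scripted run completes stage $j$. Its multiplicities $m$ are now fixed, and they vanish on $B$. Set $W'=W_t+\mathrm{span}(o_1,\dots,o_J)$. For each $f'\in\mathcal N_{t+1}$, let $E_{f'}$ be the span of the pointwise products $mw'$, $w'\in W'$, together with the function
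$$y\mapsto\sum_{i:\,y_i=y}\big(r_i+\max_af'(s'_i,a)\big).$$
These are at most $e^\Lambda$ fixed subspaces, each of dimension at most $k+J+1\le\Lambda$. By Lemma 2, (6.2) holds for them except with probability $2e^{-4\Lambda}$.

A union bound shows that (6.2) holds for all admissible scripts, periods and completed stages, except with probability $2HLe^{-\Lambda}\le2HLe^{-\iota}$.

**Step 3: bounding the random component.** We work on this event and on (6.1), and use induction on $j$. Each earlier selection is a survivor or zero, so by the induction hypothesis the actual script is admissible.

Let $f=w+\theta^\top g$ satisfy (5.2) with some $f'$, and assume $\theta\ne0$. Put $\vartheta=\Sigma^{-1/2}\theta$. By (6.3), $f-\vartheta^\top z\in W'$. Therefore
$$R(y)=m(y)\,\vartheta^\top z(y)+h(y)\qquad\text{for some }h\in E_{f'}.$$
Since $\sum_ym(y)^2\le nT$, the first condition in (5.2) gives
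$$\|h\|_2\le3\sqrt{\Lambda T}+\Gamma\sqrt{nT}\,\|\vartheta\|_2.$$

The function $u=\vartheta^\top z/\|\vartheta\|_2$ is a linear combination of features and noise vectors. It therefore lies in $\Psi$, and $\|u\|_\infty\le\Gamma$. Combining (6.2) with the second condition in (5.2),
$$\Big(\frac T2-18\Lambda n\Big)\|\vartheta\|_2\le\langle u,R\rangle-\langle u,h\rangle\le18\Lambda\sqrt T+6\sqrt\Lambda\,\|h\|_2\le36\Lambda\sqrt T+12\Lambda\sqrt{nT}\,\|\vartheta\|_2.$$
We have $n=T/N$ and $18\Lambda/N+12\Lambda/\sqrt N\le0.02$. It follows that $\|\vartheta\|_2\le75\Lambda/\sqrt T$, and so
$$\Gamma\|\theta\|_2\le\Gamma\sqrt{k\iota}\,\|\vartheta\|_2\le150\sqrt{\frac{k\iota\Lambda^3}{Nn}}\le\eta.\qquad∎$$

This argument never requires $f'$ to be close to $Q^*_{t+1}$. That is why screening errors do not compound across periods.

### 6.4 Analysis of on-policy error: proof of Theorem 1

Call an entry $x$ *valid* if there is a number $\mu_x$ such that $|Q^*(y)-c(y)\mu_x|\le\Delta_x$ whenever $y$ is assigned to $x$. Private entries are always valid. The next lemma is proved in the appendix.

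**Lemma 4 (Q-learning with valid entries).** *Let $x_t^\ell$ be the entry used in period $t$ of episode $\ell$, and let $M_t$ be the number of distinct entries used in period $t$. Outside an event of probability $2HL^2e^{-\iota}$, if all entries are valid, then*
$$\sum_{\ell,t}\mathrm{gap}(y^\ell_t)\le\sum_t\Big(45\sum_\ell\Delta_{x^\ell_t}+370\sqrt{H\iota M_tL}\Big).$$
*This also holds for an MDP with fewer than $H$ periods.*

*Proof of Theorem 1.* Condition (6.1) and the conclusions of Lemmas 1, 3 and 4 hold together except with probability $9|\mathcal Y|L^2e^{-\iota}\le\delta/L$. Assume that they hold.

We first show that a selection satisfying (5.3) exists. By Lemma 1 there is at least one survivor, and by Lemma 3 each survivor $f$ is within $\eta$ of some $w_f\in W_t$. Among the vectors $w_f$, choose a basis of their span with maximum volume. It has at most $k$ elements. By Cramer's rule, every $w_f$ has coefficients in $[-1,1]$ in this basis. The corresponding survivors, padded to a list of length $k$, satisfy (5.3).

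Next we show that all entries are valid. In stage $0$, take $\mu_x=0$ for the single cell. For later stages, (6.1) gives $\|\tilde f_l-f_l\|_\infty\le\eta\le1$, so $\rho(y)\le3$. Lemma 1 and (5.3) give a vector $\lambda\in[-1,1]^k$ with
$$|Q^*(y)-\lambda^\top F(y)|\le1/L+(k+1)\eta+k\eta\le4k\eta\qquad\text{for all }y\in\mathcal Y_t.$$
For the cell with $\rho\le1/L$, take $\mu_x=0$. For a cell with magnitude index $i$, take $\mu_x=\rho_i\lambda^\top F^\circ$, where $F^\circ$ is any point of its box. In both cases, $|\lambda^\top F(y)-c(y)\mu_x|\le6k/K$ on the cell. This proves validity.

It remains to bound the two terms in Lemma 4. Since $\rho\le3$, at most $3H\iota$ magnitude indices occur. A stage thus has at most $7kH\iota K^{k-1}$ cells and at most $N+D\le2N$ private entries. Hence
$$M_tL\le2\iota NL+7kH\iota^2L^{2k/(k+1)}.$$
Entries with positive slack are used at most $N2^j$ times in stage $j$. Therefore
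$$\sum_\ell\Delta_{x_t^\ell}\le\min\{N,L\}+\sum_{j\ge1:\ N2^{j-1}\le L}\frac{4kN2^j}{2^{(j-1)/2}}+\frac{6kL}{K}\le29k\sqrt{NL}+12kL^{k/(k+1)}.$$
Substituting these bounds into Lemma 4 and using $\sqrt N\le Ck^2D^{3/2}\iota^{7/2}$ bounds the sum of gaps as claimed.

Finally, by Markov's inequality, with probability at least $1-\delta$ over the representation, the conditional probability of failure is at most $1/L$. Failure then adds at most $2H$ to the regret. ∎

## 7. A computationally efficient variant

Algorithm 1 reads the entire feature table and searches exponentially many candidates. Neither is necessary when $k=1$ and rewards are nonnegative. In that case $Q^*$ is nonnegative while the random features have mean zero, so $Q^*$ is the only direction that helps to fit a constant.

**Algorithm 2** (`learn_by_constant`). Let $\gamma=\sqrt D+\sqrt{2\iota}$ and $N'=\lceil\gamma^2\sqrt L/H\rceil$. Initially no period is *frozen*.

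1. In frozen periods, follow the stored decision rules. The other periods form an induced MDP, whose outcome is the reward accumulated until the next unfrozen period and the state reached there. Run the procedure of Section 5.1 on this MDP, with private entries only.
2. Once $N'$ distinct pairs of an unfrozen period $t$ have been visited, look for a nonzero $f\in\Phi_t$ that vanishes on all of them. If there is none, let $f\in\Phi_t$ minimize $\sum_y(f(y)-1)^2$ over these pairs.
3. Freeze period $t$ with the rule $s\mapsto\arg\max_a|f(s,a)|$, and reset the Q-learning table.

This algorithm needs features only at visited states. In exact arithmetic, it uses $O(D|\mathcal A|)$ operations and table lookups per step, and solves one $N'\times D$ linear problem per period.

**Theorem 2 (Polynomial-time learning).** *Let $k=1$ and $W_t=\mathrm{span}(Q_t^*)$. Suppose that rewards are nonnegative and sum to at most $1$ along every trajectory. With probability at least $1-\delta$ over the representation,*
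$$\mathrm{Regret}(\mathcal M,\mathtt{learn\_by\_constant},L)\le C\,H^{3/2}\sqrt D\,\iota\,L^{3/4}.$$

*Proof.* Regret is at most $L$, which suffices if $\sqrt L<128H\iota$. We may therefore assume $N'\ge128\iota\gamma^2$. By (G), $\|g(y)\|_2\le\gamma$ for all $y$, except with probability $|\mathcal Y|e^{-\iota}$.

We claim that each frozen rule has gap at most $16\gamma^2/\sqrt{N'}$ at *every* state. The algorithm does not consult $\Phi_t$ until it freezes period $t$, so the $N'$ pairs are independent of the random features of that period. Let $v\in[0,1]^{N'}$ list their optimal values, and let $G$ be the Gaussian matrix of their random features.

If $Q_t^*=0$, every action is optimal. If $Q_t^*\ne0$ and $v=0$, then $f$ is a nonzero multiple of $Q^*_t$, because $G$ almost surely has full column rank. The rule is again optimal.

Now suppose $v\ne0$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. By (G), except with probability $2e^{-\iota}$, the smallest singular value of $\Pi G$ is at least $\sqrt{N'-1}-\gamma\ge\sqrt{N'}/2$, and $\|G^\top\Pi\mathbf 1\|_2\le\gamma\sqrt{N'}$. In this case no nonzero element of $\Phi_t$ vanishes on the pairs. The least-squares fit is $f=\beta Q_t^*+\theta^\top g$, where
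$$\theta=(G^\top\Pi G)^{-1}G^\top\Pi\mathbf 1,\qquad\beta=\frac{v^\top\mathbf 1-v^\top G\theta}{\|v\|_2^2}.$$
Thus $\|\theta\|_2\le4\gamma/\sqrt{N'}$.

The vector $\theta$ is a function of $\Pi G$, which is independent of $v^\top G$. So, except with probability $2e^{-\iota}$,
$$|v^\top G\theta|\le\sqrt{2\iota}\,\|v\|_2\|\theta\|_2\le\|v\|_2/2.$$
Since $v\in[0,1]^{N'}$, we have $v^\top\mathbf 1\ge\max\{\|v\|_2,\|v\|_2^2\}$. Hence $\beta\ge1/2$ and $\|f/\beta-Q^*_t\|_\infty\le8\gamma^2/\sqrt{N'}$. The same bound holds for $|f|/\beta$, because $Q_t^*\ge0$. This proves the claim.

Consider the policy that follows the frozen rules and is greedy with respect to $Q^*$ elsewhere. By the claim, it loses at most $16H\gamma^2/\sqrt{N'}$ per episode. The rest of the regret is the expected sum of gaps in the induced MDPs.

There are at most $H$ runs of Q-learning, and each uses at most $N'$ entries per period. The union bound in the proof of Lemma 4 is over all entries ever used, so it covers these runs simultaneously. A run of $L'$ episodes has total gap at most $370H\sqrt{H\iota N'L'}$. By the Cauchy–Schwarz inequality, the two contributions sum to at most
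$$370H^2\sqrt{\iota N'L}+\frac{16H\gamma^2L}{\sqrt{N'}}\le CH^{3/2}\gamma\sqrt\iota\,L^{3/4}.$$
Here $\gamma\le2\sqrt{D\iota}$. The total failure probability is at most $7|\mathcal Y|L^2e^{-\iota}\le\delta/L$, and we conclude by Markov's inequality as before. ∎

## 8. Closing remarks

The exponential lower bounds for realizable value functions depend on features that are coordinated with the environment. For any fixed environment, such features are rare among realizable representations. This also bears on experiments: a random subspace containing $Q^*$ can disclose good actions without the use of any rewards, so success with it need not carry over to other realizable representations.

Our algorithms explore through optimism, and we have not shown that randomized least-squares value iteration satisfies similar bounds. We do not claim that the dependence on $D$ and $H$ is sharp, nor the exponent of $L$ for $k\ge2$. It also remains open whether polynomial time is compatible with $\sqrt L$ regret, or with rewards of both signs.

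## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 2

For $i=1,\dots,n$, let $Z_i$ be the matrix whose rows are the vectors $z(y)^\top$ with $m(y)\ge i$. If $Z_i$ has $a_i$ rows, then $\sum_ia_i=T$ and
$$\sum_ym(y)(\vartheta^\top z(y))^2=\sum_i\|Z_i\vartheta\|_2^2.$$
Put $b=\sqrt p+\sqrt{10\Lambda}$, so that $b^2\le18\Lambda$. By (G) with $u=5\Lambda$, except with probability $e^{-5\Lambda}$,
$$\|Z_i\vartheta\|_2^2\ge(\sqrt{a_i}-b)_+^2\|\vartheta\|_2^2\ge(a_i/2-b^2)\|\vartheta\|_2^2\qquad\text{for all }\vartheta.$$
Summing over $i$ gives the first inequality.

In an orthonormal basis of a fixed subspace, the map $h\mapsto\sum_yh(y)z(y)$ is a standard Gaussian matrix with at most $\Lambda$ rows and at most $\Lambda$ columns. By (G), its norm is at most $(2+\sqrt{10})\sqrt\Lambda\le6\sqrt\Lambda$, except with probability $e^{-5\Lambda}$. A union bound over at most $2e^\Lambda$ events completes the proof. ∎

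### A.2 Proof of Lemma 4

We follow Jin et al. (2018) and Dong et al. (2019), adding multipliers and changing assignments. Let $\alpha_\nu^i=\alpha_i\prod_{i<i'\le\nu}(1-\alpha_{i'})$. For $\nu\ge1$, these weights sum to one over $i\le\nu$. Lemma 4.1 of Jin et al. (2018) states that
$$\frac1{\sqrt\nu}\le\sum_{i\le\nu}\frac{\alpha^i_\nu}{\sqrt i}\le\frac2{\sqrt\nu},\qquad\sum_{i\le\nu}(\alpha_\nu^i)^2\le\frac{2H}\nu,\qquad\sum_{\nu\ge i}\alpha^i_\nu=1+\frac1H.$$

Index the entries in order of first use. At most $HL$ are used. For the $i$th use of an entry $x$, let $y_i$ be the pair, $c_i$ its multiplier and $\varepsilon_i$ the noise in its outcome. Let $\varphi_i=V(s_i')-V^*(s'_i)$, evaluated at the time of that use. By (A), outside an event of probability $2HL^2e^{-\iota}$,
$$\Big|\sum_{i\le\nu}\alpha_\nu^i\varepsilon_i/c_i\Big|\le b_\nu\qquad\text{for all entries and all }\nu\le L.$$

After $\nu\ge1$ uses, unrolling (5.1) gives
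$$q_x-\mu_x=\sum_{i\le\nu}\alpha^i_\nu\Big(\frac{\varphi_i+\varepsilon_i+Q^*(y_i)-c_i\mu_x}{c_i}+\Delta_x+b_i\Big).$$
If every $\varphi_i$ is nonnegative, this lies between $0$ and $\sum_i\alpha_\nu^i\varphi_i+2\Delta_x+3b_\nu$. Every pair $y$ assigned to $x$ then satisfies
$$0\le Q(y)-Q^*(y)\le\Big(1+\frac1H\Big)\sum_{i\le\nu}\alpha^i_\nu\varphi_i+6\Delta_x+6b_\nu.\tag{A.1}$$
For an unused entry, $0\le Q(y)-Q^*(y)\le2$. By induction over episodes, $V\ge V^*$ at all times, so (A.1) always applies.

Let $\mathcal G_t=\sum_\ell\mathrm{gap}(y_t^\ell)$ and $\mathcal F_t=\sum_\ell(V-V^*)(s_t^\ell)\ge0$, where $V$ is evaluated at the start of episode $\ell$. Since actions are greedy,
$$\mathrm{gap}(y^\ell_t)+(V-V^*)(s^\ell_t)\le(Q-Q^*)(y^\ell_t).$$
Sum over $\ell$ and apply (A.1). Each term of $\mathcal F_{t+1}$ receives total weight at most $\kappa=(1+1/H)^2$. An entry used $\nu$ times in total contributes at most $2+6\sum_{i<\nu}b_i\le50\sqrt{H\iota\nu}$ through its first use and its bonuses. By the Cauchy–Schwarz inequality,
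$$\mathcal G_t+\mathcal F_t\le\kappa\mathcal F_{t+1}+6\sum_\ell\Delta_{x^\ell_t}+50\sqrt{H\iota M_tL}.$$
Multiply by $\kappa^t$ and sum over $t$. The terms $\kappa^t\mathcal F_t$ telescope, and $\mathcal F$ vanishes after the last period. Since $1\le\kappa^t\le e^2$, the result follows. ∎
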